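# A Spectral-Entropy Test and Sharp Lower Bounds on p-Values for High-Dimensional Gaussian Mean Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a valid, translation-invariant p-value can be when two Gaussian means are compared and the common covariance matrix is unknown. At standardized signal $\tau$, the normal approximation for the quadratic-form test of He, Xu and Zhou gives a negative log p-value of about $\tau^2/2$. For every sample size $n$, dimension $p$ and covariance matrix, we construct a prior with mean signal $\tau$ that limits the expected negative log of every such p-value. The limit grows only logarithmically in $\tau$ beyond $\sqrt{n/2}$. We then find the best exponent exactly when $p/n\to c\in(0,\infty)$, the correlation eigenvalues stay bounded away from zero and infinity, and the alternative has bounded size and a uniformly random orientation. The exponent is half the relative entropy between two limiting spectral measures. One exactly valid, scale-invariant test attains it without knowledge of the variances, the correlations or the signal.

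## 1 Introduction

High-dimensional tests are often reported, and compared, through extremely small p-values. A central limit theorem says nothing about numbers of that size. We consider independent samples $X_{a,1},\ldots,X_{a,n_a}\sim N_p(\mu_a,\Sigma)$, $a=1,2$, with $\Sigma$ positive definite, and the problem
$$H_0:\delta=0\quad\text{versus}\quad H_1:\delta\ne0,\qquad \delta=\mu_1-\mu_2 .$$
Put $n=n_1+n_2$, $n_0=n_1n_2/n$ and $D=\bar X_1-\bar X_2$, and let $S_n$ be the pooled covariance matrix.

Bai and Saranadasa (1996) based a test on $D^\top D$, and Srivastava and Du (2008) standardized each coordinate. Starting from an inverse-Wishart Bayes factor, He et al. (2025) proposed
$$T_{\rm BF}=\frac{n_0D^\top\Lambda_nD-\operatorname{tr}(\Lambda_nS_n)}{\{2\widehat{\operatorname{tr}(U^2)}\}^{1/2}},\qquad \Lambda_n=(\operatorname{diag}S_n+kI_p)^{-1},$$
where $U=\Lambda\Sigma$ and $\Lambda=(\operatorname{diag}\Sigma+kI_p)^{-1}$. They refer this statistic to $N(0,1)$ and express its power through
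$$\tau(\delta)=\frac{n_0\delta^\top\Lambda\delta}{\sqrt{2\operatorname{tr}(U^2)}}.$$
At $T_{\rm BF}=\tau$, the normal log p-value is about $-\tau^2/2$. In their application, methods are compared on this scale, and 36 subjects yield a log p-value of $-178.87$. We ask how much evidence any valid procedure can deliver, and which procedure delivers it.

For fixed distributions, the answer is the information bound of Bahadur (1967) and Raghavachari (1970); Ramdas (2026) attains it for two samples on general spaces. In high dimensions, Blanchard and Fermanian (2021) bound the separation distance at any level with $\Sigma$ unknown, but their lower bound does not grow as the level tends to zero. Li et al. (2020) optimize local power among ridge-regularized Hotelling tests. Wang (2026) obtains maximin power at a fixed level in the presence of dominant principal components. These results do not determine the p-value exponent when $p$ grows with $n$.

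We first give a finite-sample bound in terms of $\tau$, for all $n$, $p$, $\Sigma$ and $k$. Our main result, Theorem 6, gives the exact exponent for randomly oriented alternatives when $p/n\to c$, for any limiting correlation spectrum with compact support in $(0,\infty)$. The obstacle is that unknown eigenvectors turn the likelihood into a full-rank integral over the orthogonal group. We do not evaluate this integral. We show instead that, on the exponential scale, it depends on the mean contrast only through a coarse spectral summary.

Section 2 gives the finite-sample bound, and Section 3 the optimal test and the matching converse. Sections 4 and 5 treat two examples and the tumor data, and Section 6 concludes. Assumptions and proofs are in the appendices.

## 2 A finite-sample bound for two sample mean tests

Let $N=n-1\ge2$. After removing the grand mean, an orthogonal transformation of the observations gives an $N\times p$ matrix $Y$. Its rows are independent Gaussian vectors with covariance $\Sigma$, its first row is $\sqrt{n_0}D^\top$, and $EY=\sqrt{n_0}\,e_1\delta^\top$.

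Throughout, a p-value $P\in[0,1]$ is a possibly randomized function of $Y$, that is, it is translation invariant. It is *valid* if $\Pr(P\le\alpha)\le\alpha$ under $H_0$ for all $\alpha$ and $\Sigma$. Define
$$\psi(x)=x-\log(1+x),\qquad 
j(v)=\begin{cases}v/4,&0\le v\le1,\\ \frac12\log v+\frac1{4v},&v>1.\end{cases}$$

If $e_1$ is replaced by a standard Gaussian vector divided by $\sqrt N$, the mean shift becomes a rank-one addition to $\Sigma$, and $H_0$ holds. The evidence against $H_0$ is therefore limited by the information that $Y$ carries about the direction $e_1$.

**Lemma 1.** *Let $u$ be uniform on the unit sphere of $\mathbb R^N$. Given $u$, let $y_i\sim N_N(0,I+h_iuu^\top)$, $1\le i\le p$, be independent, with $h_i\ge0$. Then the mutual information satisfies*
$$I(u;y_1,\ldots,y_p)\le Nj\Big(N^{-1}\sum_ih_i^2\Big)+\tfrac12\sqrt N .$$

The function $j$ is the known limiting information in the Gaussian rank-one spiked Wigner model (Lelarge and Miolane 2019). Behne and Reeves (2021) give limits under groupwise heterogeneous noise. Our proof, in Section B.1, is a discrete form of the interpolation of Krzakala et al. (2016), arranged so that the remainder does not depend on $p$ or the $h_i$.

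**Theorem 2.** *Fix $n\ge3$, $p$, $\Sigma$, $k\ge0$ and $\tau>0$. There is a prior on $\delta$ with*
$$E\tau(\delta)=\tau,\qquad E\tau(\delta)^2=\tau^2\Big(1+\frac2N\Big)\Big(1+\frac{2\operatorname{tr}U^4}{(\operatorname{tr}U^2)^2}\Big),$$
*under which every valid p-value satisfies*
$$E(-\log P)\le\beta+\log(1+\beta)+2,\qquad \beta=Nj(2\tau^2/N)+\tfrac12\sqrt N+1. \tag{1}$$

The proof is in Section B.2. The p-value may be designed using the true $\Sigma$ and $\tau$. The leading term equals $\tau^2/2$ up to $\tau=\sqrt{N/2}$ and grows logarithmically afterwards.

Suppose that $n\to\infty$, $\liminf\tau^2/n>0$, and $\operatorname{tr}U^4/(\operatorname{tr}U^2)^2\to0$, the last being Assumption 1 of He et al. Chebyshev's inequality and $-\log P\ge0$ then give deterministic $\delta_n$ with $\tau(\delta_n)/\tau\to1$ at which
$$E(-\log P)\le(1+o(1))\,Nj(2\tau^2/N).$$
Section 4.1 shows that $j$ cannot be lowered at any point.

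## 3 Test statistic

### 3.1 An exactly valid spectral-entropy test

Let
$$\widehat D=\operatorname{diag}(Y^\top Y)/N,\qquad G_n=Y\widehat D^{-1}Y^\top/N .$$
Let $\lambda_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $G_n$. Define probability measures $F_n$ and $W_n$ by placing masses $1/N$ and $(e_1^\top v_i)^2$, respectively, at $\lambda_i$.

The measure $W_n$ is closely related to the Bayes factor from which He et al. start. With prior scale matrix $k'I_p$, that Bayes factor is increasing in
$$1+n_0D^\top\{(n-2)S_n+k'I_p\}^{-1}D=\big\{e_1^\top(I+YY^\top/k')^{-1}e_1\big\}^{-1}.$$
Each $k'$ thus evaluates one Stieltjes transform value of the unstandardized version of $W_n$. We compare the whole of $W_n$ with $F_n$.

Divide $[0,\infty)$ into $\lceil\sqrt N\rceil$ intervals $I_l$ of equal length in the variable $\lambda/(1+\lambda)$. Discard those containing no eigenvalue, and set
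$$\kappa_l=F_n(I_l),\qquad w_l=W_n(I_l),\qquad T_{\rm SE}=\sum_l\kappa_l\log\frac{\kappa_l}{w_l}.$$
Let $P_{\rm SE}$ be the probability that $\sum_l\kappa_l\log(\kappa_l/w_l^*)\ge T_{\rm SE}$, where $w^*$ is Dirichlet with parameters $N\kappa_l/2$ and the data are held fixed. This p-value is unchanged by rescaling individual features.

**Proposition 3.** *$P_{\rm SE}$ is valid for all $n\ge3$ and $p$. For an absolute constant $C$,*
$$-\log P_{\rm SE}\ge\tfrac12(N-1)T_{\rm SE}-C\sqrt N\log N .$$

The proof is in Section B.3. The calibration is that of a rotation test (Lehmann and Stein 1949; Langsrud 2005); see Koning (2023) for optimal evidence against group invariance under a specified alternative. The use of relative entropy as a universal statistic follows Hoeffding (1965). The same reversed entropy appears as a rate function for random spectral measures in Gamboa et al. (2016).

### 3.2 The optimal exponent

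Write
$$D_\Sigma=\operatorname{diag}\Sigma,\qquad \Omega=D_\Sigma^{-1/2}\Sigma D_\Sigma^{-1/2},\qquad \vartheta=\sqrt{n_0/N}\,D_\Sigma^{-1/2}\delta .$$
Assumptions 1–3 in Appendix A require that $p/n\to c$, that $\Omega$ be well conditioned with limiting spectral distribution $H$, and that the distribution of $|\vartheta|^2$ over the spectrum of $\Omega$ converge to a finite measure $\Xi$. Assumption 4 requires $\max_i|\vartheta_i|\to0$.

Let $\mathbb P_n$ be the law of $Y$ at $(\delta,\Sigma)$. A lower bound must account for procedures that simply guess the direction $\Sigma^{-1}\delta$. We therefore also consider the law $\mathbb Q_n$ of $Y$ at
$$\delta_O=D_\Sigma^{1/2}OD_\Sigma^{-1/2}\delta,\qquad \Sigma_O=D_\Sigma^{1/2}O\Omega O^\top D_\Sigma^{1/2},$$
where $O$ is a Haar orthogonal matrix. This rotation preserves the spectrum of $\Omega$ and the alignment of the signal with its eigenspaces. It preserves the marginal variances asymptotically.

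**Proposition 4.** *Under Assumptions 1–3, $F_n\to F$ and $W_n\to W$ weakly in $\mathbb Q_n$-probability. For $\operatorname{Im}z>0$, the transforms $t(z)=\int(z-\lambda)^{-1}dF$ and $t_W(z)=\int(z-\lambda)^{-1}dW$ satisfy*
$$z=\frac1t+c\int\frac{q\,dH(q)}{1-tq},\qquad \frac1{t_W}=\frac1t-\int\frac{d\Xi(q)}{1-tq}. \tag{2}$$
*If Assumption 4 also holds, the same convergence holds under $\mathbb P_n$.*

The proof is in Section B.4. To show that $F$ and $W$ capture all the evidence, we need a continuity property that does not depend on the dimension. Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ the trace norm.

**Lemma 5.** *Let $\mathcal L(B,z)$ be a function of a symmetric $p\times p$ matrix $B$ and a vector $z\in\mathbb R^p$. Suppose that it is convex and $1$-Lipschitz in $B$ for $\|\cdot\|_1$, and that $\mathcal L(VBV^\top,Vz)=\mathcal L(B,z)$ for all orthogonal $V$.*

*Let $\Pi_l$ be the spectral projections of $B$ for a partition into intervals of length at most $\omega\le1$. Suppose that, for each $l$, either $\Pi_lz=\Pi_lz'$, or $\operatorname{rank}\Pi_l\ge3$ and $|\Pi_lz|=|\Pi_lz'|$. Then*
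$$|\mathcal L(B,z)-\mathcal L(B,z')|\le(20\|B\|+16)\sqrt\omega .$$

Rotating $z$ separately within each interval is not enough, since it can cost order $\omega$ in each of about $1/\omega$ intervals. In Section B.5 we instead use two opposite, slowly varying rotations whose first-order effects cancel. This device comes from Pfister's (1981) proof of the Mermin–Wagner theorem; we apply it along a Lanczos basis.

**Theorem 6.** *Let Assumptions 1–3 hold, and put $J=\frac12\mathrm{KL}(F\,\|\,W)$, with $F$ and $W$ given by (2). Then $J<\infty$, and for every $\varepsilon>0$ the following hold.*

1. *$\mathbb Q_n\{P_{\rm SE}\le e^{-N(J-\varepsilon)}\}\to1$. If Assumption 4 holds, the same is true under $\mathbb P_n$.*
2. *Every sequence of valid p-values satisfies $\mathbb Q_n\{P\le e^{-N(J+\varepsilon)}\}\to0$.*

*In part 2, validity is needed only at the null covariance matrices $\Sigma_O+(n_0/N)\delta_O\delta_O^\top$, with $O$ orthogonal.*

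The proof is in Section B.6. Thus, for all but a vanishing fraction of orientations, no valid p-value has a larger exponent than $P_{\rm SE}$, even if it is given $D_\Sigma$, $H$ and $\Xi$. This covers every valid calibration of $T_{\rm BF}$, with any bias correction and any data-dependent $k$. If the marginal variances are bounded above and below, the null matrices in part 2 are well conditioned, so the bound does not rely on extreme nulls.

For orthogonally invariant procedures, including the Bai–Saranadasa test, ridge-regularized Hotelling tests and the full Bayes factor, no averaging is needed.

**Corollary 7.** *Let Assumptions 1–3 hold with $D_\Sigma$ replaced by $I_p$, and define $J$ accordingly. Let $P^\circ_{\rm SE}$ be computed with $\widehat D$ replaced by $I_p$. Then $P^\circ_{\rm SE}$ is valid and $-N^{-1}\log P_{\rm SE}^\circ\to J$ in $\mathbb P_n$-probability. Every valid p-value with $P(YO)=P(Y)$ for all orthogonal $O$ satisfies $\mathbb P_n\{P\le e^{-N(J+\varepsilon)}\}\to0$ for all $\varepsilon>0$.*

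## 4 Performance in two examples

Both statements in this section are proved in Section B.7.

### 4.1 Independent features

**Corollary 8.** *If $\Omega=I_p$, $p/n\to c\in(0,\infty)$ and $|\vartheta|^2\to s\in(0,\infty)$, then*
$$2J=\begin{cases}c\,\psi(s/c),&s\le\sqrt c,\\[1mm] c\,\psi(1/s)+\log\dfrac{s(1+s)}{s+c},&s>\sqrt c.\end{cases}$$

The change at $s=\sqrt c$ is the eigenvalue transition of Baik et al. (2005). For $\Sigma=I_p$ and any $k$, we have $2\tau^2/N\to s^2/c$. Putting $s^2=vc$ and letting $c\to\infty$ gives $J\to j(v)$. By Corollary 7, the exponent $J$ is attained for every direction of $\delta$. Hence the function $j$ in Theorem 2 is best possible.

### 4.2 Correlated features

For particular signals, the attainable exponent exceeds the normal benchmark by an arbitrarily large factor.

**Corollary 9.** *Let $p/n\to c\in(0,\infty)$, and fix an integer $d\ge\max(2,2c)$ and $\epsilon\in(0,1)$. Let $\Sigma$ be block diagonal with $d\times d$ blocks having unit variances and common correlation $1-\epsilon$. Let $\vartheta$ be the same multiple of $(1,-1,0,\ldots,0)$ in every block, with $|\vartheta|^2=\epsilon$. Then, for every $k$,*
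$$\limsup\frac{\tau(\delta)^2}{2N}\le\frac{\epsilon^2}{4c},\qquad\text{whereas}\qquad J\ge\frac1{144(1+c)^4}.$$

## 5 Small Round Blue Cell Tumors dataset

Table 1 evaluates (1) with $\tau$ set equal to each statistic reported by He et al. (2025).

| Pair | $n$ | Statistic | Reported $-\log P$ | $Nj(2\tau^2/N)$ | Bound (1), rounded up |
|---|---|---|---|---|---|
| NR | 43 | 12.83 | 75.41 | 44.6 | 55 |
| ER | 54 | 11.74 | 72.34 | 46.2 | 57 |
| BN | 29 | 14.50 | 108.74 | 38.4 | 48 |
| BE | 40 | 14.80 | 113.07 | 48.0 | 59 |
| BR | 36 | 18.71 | 178.87 | 52.9 | 63 |
| NE | 47 | 14.13 | 103.39 | 51.0 | 62 |

*Table 1. Reported evidence and the bound of Theorem 2.*

All six reported values exceed the bound. Since (1) concerns an average over alternatives, it does not bound the p-value of a particular dataset, and it does not dispute rejection at ordinary levels. It shows that a signal of this size is not enough, by itself, to support the reported evidence.

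## 6 Conclusion

The benchmark $\tau^2/2$ cannot be guaranteed when $\tau$ is well above $\sqrt{n/2}$. In the proportional, well-conditioned regime, the best exponent for a typical orientation is $\frac12\mathrm{KL}(F\|W)$, and $P_{\rm SE}$ attains it.

These results assume Gaussian data. They leave room for gains from known structure, such as sparsity or banded correlation. We make no claim about the local power of $P_{\rm SE}$ at a fixed level. It can, however, be combined with any valid $P$ through $\min(1,2P,2P_{\rm SE})$ without loss of exponent.

## Appendix A Assumptions and useful results

### A.1 Assumptions

Let $q_i$ and $r_i$ be the eigenvalues and orthonormal eigenvectors of $\Omega$.

1. $p/n\to c\in(0,\infty)$.
2. The $q_i$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges weakly to $H$.
3. The measure with masses $(r_i^\top\vartheta)^2$ at the $q_i$ converges weakly to a finite measure $\Xi$.
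4. $\max_i|\vartheta_i|\to0$.

No condition is placed on the marginal variances.

### A.2 Useful results

**Lemma 10** (Silverstein and Bai 1995; Rubio and Mestre 2011). *Let $Z$ have $N-1$ independent $N_p(0,\Omega/N)$ rows, and let Assumptions 1–2 hold. The empirical spectral distribution of $ZZ^\top$ converges in probability to the law $F$ determined by the first equation in (2). For $\operatorname{Im}z>0$ and deterministic vectors $a_n$ of bounded norm,*
$$a_n^\top\{z(zI-Z^\top Z)^{-1}-(I-t(z)\Omega)^{-1}\}a_n\to0\quad\text{in probability}.$$

**Lemma 11** (Guo et al. 2005). *Let $u$ be a bounded random vector, $\zeta$ an independent standard Gaussian vector, and $z_\gamma=\sqrt\gamma u+\zeta$. Then $\frac{d}{d\gamma}I(u;z_\gamma)=\frac12E|u-E(u\mid z_\gamma)|^2$, and the right side is nonincreasing in $\gamma$.*

We also use the following consequence of Stirling's formula. If $\kappa_1,\ldots,\kappa_L$ are positive multiples of $1/N$ with sum one, then, with an absolute implied constant,
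$$\log\frac{\Gamma(N/2)}{\prod_l\Gamma(N\kappa_l/2)}=-\frac N2\sum_l\kappa_l\log\kappa_l+O(L\log N). \tag{3}$$

## Appendix B Proofs

### B.1 Proof of Lemma 1

Add an observation $z_\gamma$ as in Lemma 11, and put
$$I_i(\gamma)=I(u;y_1,\ldots,y_i,z_\gamma),\qquad \rho_i(\gamma)=E|E(u\mid y_1,\ldots,y_i,z_\gamma)|^2 .$$
Applied conditionally, Lemma 11 shows that $I_i'=(1-\rho_i)/2$ and that $\rho_i\in[0,1]$ is nondecreasing. Fix $r\in[0,1)$ and let $\gamma_i=rh_i^2/(1+rh_i)\le h_i$.

Given $\mathcal F=(y_1,\ldots,y_{i-1},z_\gamma)$, the vector $y_i$ has covariance $I+h_iM$, where $M=E(uu^\top\mid\mathcal F)$. The matrix $M$ has trace one, and its largest eigenvalue $\ell$ is at least $|E(u\mid\mathcal F)|^2$. Since the Gaussian law maximizes entropy for a given covariance,
$$I_i(\gamma)-I_{i-1}(\gamma)\le\tfrac12E\{\log\det(I+h_iM)-\log(1+h_i)\}\le\tfrac12E\{\psi(h_i)-\psi(h_i\ell)\}.$$
Convexity gives $\psi(h_i\ell)\ge\psi(h_ir)+\gamma_i(\ell-r)$. Also $\psi(h)-\psi(rh)\le(1-r^2)h^2/2$. With $a_i=\frac14(1-r^2)h_i^2-\frac12(1-r)\gamma_i$, we obtain
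$$\begin{aligned}I_i(\gamma)&\le I_{i-1}(\gamma)+a_i+\tfrac12\gamma_i\{1-\rho_{i-1}(\gamma)\}\\&=I_{i-1}(\gamma+\gamma_i)+a_i+\tfrac12\int_0^{\gamma_i}\{\rho_{i-1}(\gamma+x)-\rho_{i-1}(\gamma)\}\,dx .\end{aligned}$$
Averaged over $\gamma$ in any interval of length $b$, the integrand is at most $x/b$. The averaged last term is therefore at most $\gamma_i^2/(4b)$.

Start with $I_p(0)\le I_p(\gamma)$, average over $\gamma\in[0,b]$, and iterate down to $i=0$. There we use
$$I_0(\gamma)\le\tfrac N2\log(1+\gamma/N)\le\tfrac N2\psi(-r)+\tfrac12(1-r)\gamma .$$
The terms linear in $\gamma_i$ cancel. With $v=N^{-1}\sum_ih_i^2$, the result is
$$I_p(0)\le\frac N2\psi(-r)+\frac N4(1-r^2)v+\frac{(1-r)b}4+\frac{Nv}{4b}.$$
The case $v=0$ is trivial. Otherwise take $r=\max(0,1-1/v)$. The first two terms sum to $Nj(v)$. The minimum over $b$ of the last two is $\frac12\sqrt{N(1-r)v}\le\frac12\sqrt N$. ∎

### B.2 Proof of Theorem 2

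Let $d_i$ be the eigenvalues of $\Sigma^{1/2}\Lambda\Sigma^{1/2}$, which are those of $U$. Put $h_i=\sqrt2\,\tau d_i/(\sum_ld_l^2)^{1/2}$, so that $\sum_ih_i^2=2\tau^2$.

In the corresponding eigenbasis, let $\sqrt{n_0}\Sigma^{-1/2}\delta$ have coordinates $\varrho\sqrt{h_i}\,\xi_i$. Here the $\xi_i$ are standard normal, $N\varrho^2\sim\chi^2_N$ with $\varrho>0$, and all are independent. Then
$$\tau(\delta)=\tau\varrho^2\sum_id_i^2\xi_i^2\Big/\sum_id_i^2,$$
which has the stated moments.

In this basis, the columns of $Y\Sigma^{-1/2}$ are $y_i=\varrho\sqrt{h_i}\xi_iu+\zeta_i$, with $u=e_1$ and independent standard Gaussian $\zeta_i$. Let $\mathbb M_u$ be their law for a general unit vector $u$, and let $\bar{\mathbb M}$ be its average over uniform $u$.

For uniform $u$ we have $\varrho u\sim N_N(0,I/N)$. Given $\xi$, the rows are then independent, identically distributed, centered Gaussian vectors. Hence $\bar{\mathbb M}$ is a mixture of null laws.

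Rotation invariance, the independence of $u$ and $\varrho$, and Lemma 1 give
$$\mathrm{KL}(\mathbb M_{e_1}\|\bar{\mathbb M})=I(u;y)\le I(u;y\mid\varrho)\le N\,Ej(2\varrho^4\tau^2/N)+\tfrac12\sqrt N\le\beta .$$
The last step uses the concavity of $j$, the identity $E\varrho^4=1+2/N$, and $j'(v)\le1/(2v)$.

For $0<a<1$, validity gives $E_{\bar{\mathbb M}}P^{-a}\le1/(1-a)$. The variational inequality for relative entropy then yields
$$a\,E_{\mathbb M_{e_1}}(-\log P)\le\beta-\log(1-a).$$
Take $a=\beta/(1+\beta)$ and use $\log(1+\beta)\le\beta$ to obtain (1). ∎

### B.3 Proof of Proposition 3

Under $H_0$, $VY$ has the law of $Y$ for every $N\times N$ orthogonal $V$. This transformation fixes $\widehat D$ and replaces $G_n$ by $VG_nV^\top$. Given the eigenvalues, the $w_l$ are therefore distributed as the squared lengths of the projections of a uniform unit vector on orthogonal subspaces of dimensions $N\kappa_l$. This is the stated Dirichlet law, which proves validity.

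The likelihood ratio of the Dirichlet law with parameters $\kappa_l/2$ to this null law is
$$\mathcal R=\frac{\Gamma(1/2)}{\Gamma(N/2)}\prod_l\frac{\Gamma(N\kappa_l/2)}{\Gamma(\kappa_l/2)}\,w_l^{-(N-1)\kappa_l/2}.$$
Given $\kappa$, it has null mean one and increases with $T_{\rm SE}$. Markov's inequality gives $P_{\rm SE}\le1/\mathcal R$. By (3) and $|\log\Gamma(\kappa_l/2)|=O(\log N)$,
$$\log\mathcal R=\tfrac12(N-1)T_{\rm SE}+O(\sqrt N\log N).\qquad∎$$

### B.4 Proof of Proposition 4

Put $y=YD_\Sigma^{-1/2}/\sqrt N$ and $G=yy^\top$. The matrix $G$ has the same law under $\mathbb P_n$ and $\mathbb Q_n$. The standard norm bound for Gaussian matrices gives a constant $C_0$ such that $\|G\|\le C_0-1$ with probability tending to one.

Under $\mathbb P_n$, the first row of $y$ is $a^\top$, where $a\sim N_p(\vartheta,\Omega/N)$. The remaining rows form an independent matrix $Z$ as in Lemma 10. By interlacing, the spectral distribution of $G$ tends to $F$. The Schur complement formula and Lemma 10, applied conditionally on $a$, give
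$$\{e_1^\top(zI-G)^{-1}e_1\}^{-1}=z-z\,a^\top(zI-Z^\top Z)^{-1}a=z-a^\top(I-t\Omega)^{-1}a+o_P(1).$$
The last quadratic form has variance $O(1/N)$, and its mean tends to
$$\int\frac{d\Xi(q)}{1-tq}+c\int\frac{q\,dH(q)}{1-tq}.$$
This proves the result with $G$ in place of $G_n$.

It remains to show that $\max_i|\widehat D_{ii}/\Sigma_{ii}-1|\to0$ in probability, since then $\|G_n-G\|\to0$. Given $O$, the ratio $\widehat D_{ii}/\Sigma_{ii}$ has the law of
$$\big|(O\vartheta)_ie_1+\{(O\Omega O^\top)_{ii}/N\}^{1/2}\zeta\big|^2,\qquad\zeta\sim N_N(0,I).$$
Under $\mathbb Q_n$, concentration on the sphere and $\operatorname{tr}\Omega=p$ show that $\max_i|(O\vartheta)_i|$ and $\max_i|(O\Omega O^\top)_{ii}-1|$ tend to zero in probability. Under $\mathbb P_n$ we have $O=I$, and Assumption 4 gives the same conclusion. A chi-squared tail bound and a union bound over $p=O(N)$ coordinates finish the proof. ∎

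### B.5 Proof of Lemma 5

For each nonzero $\Pi_l$, choose an eigenvalue $\lambda_l$ of $B$ in the corresponding interval. Put $B_0=\sum_l\lambda_l\Pi_l$, so that $\|B-B_0\|\le\omega$ and $\|B_0\|\le\|B\|$.

Let $a=(z+z')/2$ and $b=(z-z')/2$, and assume $b\ne0$. The hypotheses give $\Pi_la\perp\Pi_lb$. They also allow us to choose $b'$ such that each $\Pi_lb'$ has the length of $\Pi_lb$ and is orthogonal to both $\Pi_la$ and $\Pi_lb$.

The spaces $\operatorname{span}\{B_0^ib:i\ge0\}$ and $\operatorname{span}\{B_0^ib':i\ge0\}$ are invariant under $B_0$. They are orthogonal to each other and to $a$, and their generating sequences have the same Gram matrix. Gram–Schmidt therefore gives orthonormal bases $(x_i)$ and $(x_i')$, with $x_0=b/|b|$, in which the two restrictions of $B_0$ have the same tridiagonal matrix $T$.

Let $K=\lceil\omega^{-1/2}\rceil$ and $\phi_i=\pi\max(0,1-i/K)$. Let $V_\pm$ rotate each plane $\operatorname{span}(x_i,x_i')$ through the angle $\pm\phi_i$ and fix the orthogonal complement of these planes. Then $V_\pm a=a$ and $V_\pm b=-b$, so $V_\pm z'=z$.

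On the sum of the planes, the $(i,i')$ block of $V_\pm B_0V_\pm^\top$ is $T_{ii'}$ times the rotation through $\pm(\phi_i-\phi_{i'})$. Its average over the two signs is $T_{ii'}\cos(\phi_i-\phi_{i'})I_2$. Only the first $K$ pairs of neighboring blocks can change, and therefore
$$\Big\|\tfrac12\sum_\pm V_\pm B_0V_\pm^\top-B_0\Big\|_1\le4K\|B\|\{1-\cos(\pi/K)\}\le\frac{2\pi^2\|B\|}K .$$
Since $\|V_\pm-I\|_1\le4K$, we also have
$$\|V_\pm(B-B_0)V_\pm^\top-(B-B_0)\|_1\le8K\omega .$$
Invariance, convexity and the Lipschitz condition now give
$$\mathcal L(B,z')=\tfrac12\sum_\pm\mathcal L(V_\pm BV_\pm^\top,z)\ge\mathcal L\Big(\tfrac12\sum_\pm V_\pm BV_\pm^\top,z\Big)\ge\mathcal L(B,z)-\frac{2\pi^2\|B\|}K-8K\omega .$$
Use $\omega^{-1/2}\le K\le2\omega^{-1/2}$, and then exchange $z$ and $z'$. ∎

### B.6 Proof of Theorem 6 and Corollary 7

**Part 1.** Move the masses of $F_n$ and $W_n$ to the left endpoints of their intervals. The mesh tends to zero on compact sets, so the resulting measures still converge to $F$ and $W$. Their relative entropy is $T_{\rm SE}$. Joint lower semicontinuity of relative entropy and Proposition 3 show that, for every $J'<J$, we have $P_{\rm SE}\le e^{-NJ'}$ with probability tending to one.

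Given $O$, the likelihood ratio of $(\delta_O,\Sigma_O)$ to $(0,\Sigma_O)$ is at most $e^{CN}$ with probability tending to one under the alternative, uniformly in $O$. Since $P_{\rm SE}$ is valid, it follows that $J\le C<\infty$.

**Part 2.** Fix $\omega\in(0,1)$ and let $N\ge1/\omega$. Constants $C$ below depend on neither $n$ nor $\omega$. Let $y$, $G$ and $C_0$ be as in Section B.4.

*Step 1: the two densities.* For $u\in\mathbb R^N$, let $f_u$ be the density of
$$(u\vartheta^\top+N^{-1/2}\mathcal Z\,\Omega^{1/2})O^\top,$$
where $\mathcal Z$ is a standard Gaussian matrix independent of the Haar matrix $O$. Then
$$f_u(y)=c_n\exp\{N\mathcal L(y^\top y,y^\top u)-\tfrac N2|u|^2\vartheta^\top\Omega^{-1}\vartheta\},$$
where $c_n$ depends on neither $u$ nor $y$, and
$$\mathcal L(B,z)=\frac1N\log\int\exp\{-\tfrac N2\operatorname{tr}(BO\Omega^{-1}O^\top)+Nz^\top O\Omega^{-1}\vartheta\}\,dO .$$
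The function $\mathcal L$ is convex and orthogonally invariant. By Assumptions 2–3,
$$|\mathcal L(B,z)-\mathcal L(B',z')|\le C(\|B-B'\|_1+|z-z'|). \tag{4}$$

Under $\mathbb Q_n$, the matrix $y$ has density $f_{e_1}$. Put $\bar f=Ef_{\varrho u}$, where $u$ is uniform on the sphere and, independently, $N\varrho^2\sim\chi_N^2$. As in Section B.2, $\bar f$ is the density of $y$ under a mixture of null laws. Their covariance matrices are $\Sigma_O+(n_0/N)\delta_O\delta_O^\top$.

*Step 2: directions that explain the data almost as well as $e_1$.* Partition $[0,C_0]$ into a fixed number $L$ of intervals of length at most $\omega$. Choose the interior endpoints to avoid the atoms of $F$ and $W$. Fix $y$ with $\|G\|\le C_0-1$, and put $B=y^\top y$ and $z=y^\top e_1$.

Let $E_l$ and $\Pi_l$ be the spectral projections of $G$ and $B$ for these intervals. Then $\Pi_ly^\top=y^\top E_l$, and the two projections have equal rank except possibly for the first interval. For this partition, write
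$$\kappa_l=\operatorname{rank}(E_l)/N,\qquad w_l=|E_le_1|^2,\qquad \tilde w_l=(1-\omega)w_l+\omega\kappa_l ,$$
and ignore indices with $\kappa_l=0$. Let $\mathcal U$ be the set of unit vectors $u$ such that:

- $|E_lu|^2\ge(1-1/N)\tilde w_l$ for all $l$;
- whenever $\operatorname{rank}E_l\le2$ and $w_l>0$, the unit vectors along $E_lu$ and $E_le_1$ are within distance $\omega$.

For $u\in\mathcal U$ we have
$$\sum_l\big(|E_lu|-\sqrt{w_l}\big)^2\le\sum_l\big||E_lu|^2-w_l\big|\le\frac2N+2\omega\le4\omega .$$
Define $u'$ by setting $E_lu'=E_le_1$ when the rank is at most two, and by rescaling $E_lu$ to length $\sqrt{w_l}$ otherwise. Then $|u-u'|\le3\sqrt\omega$.

We next modify $y^\top u'$ so that Lemma 5 applies. Replace its component in the first interval by $\Pi_1z$; both have length at most $\sqrt\omega$. In every other interval of rank at least three, rescale its component to length $|\Pi_lz|$. The old and new squared lengths are each $w_l$ times a point of that interval, so the lengths differ by at most $\sqrt{\omega w_l}$. The remaining components already agree with those of $z$.

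The resulting vector $z'$ satisfies the hypotheses of Lemma 5, and $|z'-y^\top u|\le C\sqrt\omega$. Applying that lemma to $\mathcal L/C$ and using (4), we obtain
$$f_{\varrho u}(y)\ge f_{e_1}(y)\,e^{-CN\sqrt\omega}\qquad\text{for }u\in\mathcal U,\ |\varrho-1|\le\omega . \tag{5}$$

*Step 3: the measure of $\mathcal U$.* For uniform $u$, the directions of the $E_lu$ are uniform, and are independent of each other and of the lengths. The second condition defining $\mathcal U$ therefore has probability at least $(\omega/4)^L$.

The squared lengths $x_l$ are Dirichlet with parameters $N\kappa_l/2$. The first condition defines a simplex of volume at least $N^{-L}/L!$, on which
$$\prod_lx_l^{N\kappa_l/2-1}\ge(1-1/N)^{N/2}\prod_l\tilde w_l^{N\kappa_l/2}.$$
By (3),
$$\log\Pr(u\in\mathcal U)\ge-\frac N2\sum_l\kappa_l\log\frac{\kappa_l}{\tilde w_l}-O_\omega(\log N).$$
Since $\Pr(|\varrho-1|\le\omega)\to1$, inequality (5) gives
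$$\frac1N\log\frac{f_{e_1}(y)}{\bar f(y)}\le\frac12\sum_l\kappa_l\log\frac{\kappa_l}{\tilde w_l}+C\sqrt\omega+o(1). \tag{6}$$

*Step 4: change of measure.* Because $\tilde w_l\ge\omega\kappa_l$, the sum in (6) is a continuous function of $(\kappa,w)$, including at $\kappa_l=0$. By Section B.4, it converges in $\mathbb Q_n$-probability to the relative entropy of $F$ with respect to $(1-\omega)W+\omega F$ on the chosen partition. By convexity and data processing, this limit is at most $\mathrm{KL}(F\|W)=2J$.

Choose $\omega$ with $C\sqrt\omega<\varepsilon/4$. Validity under $\bar f$ then gives
$$\mathbb Q_n\{P\le e^{-N(J+\varepsilon)}\}\le\mathbb Q_n\{f_{e_1}/\bar f>e^{N(J+\varepsilon/2)}\}+e^{-N\varepsilon/2}\to0 .$$

**Corollary 7.** The unit diagonal of $\Omega$ and Assumption 4 were used only to compare $G_n$ with $G$. When $D_\Sigma$ and $\widehat D$ are both replaced by $I_p$, these matrices coincide, so all the preceding arguments apply. Every orthogonally invariant p-value, including $P^\circ_{\rm SE}$, then has the same law under $\mathbb P_n$ and $\mathbb Q_n$. ∎

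### B.7 Proof of Corollaries 8 and 9

**Corollary 8.** Put $b=t/(1-t)$. Equation (2) becomes
$$z=1+c+\frac1b+cb,\qquad \frac1{t_W}=\frac{1-sb}t=\frac{1+s/c}t-\frac{sz}c .$$
At a point $\lambda$ inside the continuous support of $F$, the boundary value of $b$ is not real, so $|b|^2=1/c$. Stieltjes inversion shows that the part of $W$ absolutely continuous with respect to $F$ has density
$$\frac{\operatorname{Im}t_W}{\operatorname{Im}t}=\frac{1+s/c}{|1-sb|^2}=\frac{1+c/s}{\lambda_*-\lambda},\qquad \lambda_*=(1+s)(1+c/s).$$
If $c<1$, then $F$ has an atom at zero. There $b\to-1$ and $t_W/t\to1/(1+s)$, so the last expression is also correct at $\lambda=0$.

For real $z\ge(1+\sqrt c)^2$ we have $b\in(0,c^{-1/2}]$ and
$$\int\log(z-\lambda)\,dF(\lambda)=\log(1+1/b)+c\,\psi(b).$$
Indeed, both sides have derivative $(cb^2-1)/\{b(1+b)\}$ in $b$, and their difference vanishes as $b\to0$. At $z=\lambda_*$ the relevant root is $b=\min(s/c,1/s)$. Subtracting $\log(1+c/s)$ gives the stated value of $2J$.

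**Corollary 9.** Here $\Lambda$ is a multiple of the identity and $\operatorname{tr}\Sigma^2\ge p$. Hence $\tau(\delta)^2\le N^2\epsilon^2/(2p)$, which gives the first inequality.

The measure $H$ has mass $1-1/d$ at $\epsilon$, and $\Xi$ is a point mass of size $\epsilon$ at $\epsilon$. Let $x$ and $x_W$ be the integrals of $\epsilon/(\epsilon+\lambda)$ under $F$ and $W$. Continuing (2) analytically to $z=-\epsilon$ gives
$$x=1-c\int\frac{xq}{\epsilon+xq}\,dH(q)\ge1-\frac cd-cx,\qquad \frac1{x_W}=\frac1x+\frac1{1+x}.$$
Thus $x\ge1/\{2(1+c)\}$ and $x-x_W=x^2/(1+2x)\ge x^2/3$. The function $\epsilon/(\epsilon+\lambda)$ takes values in $[0,1]$, so Pinsker's inequality gives
$$J\ge(x-x_W)^2\ge\frac1{144(1+c)^4}.\qquad∎$$
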